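# The price of convergent iterates in nonsmooth optimization with inexact information

Claude

*Autonomous unpublished manuscript*

**Abstract** We minimize a locally Lipschitz function over a convex body in $\mathbb R^n$ by deterministic methods that receive function values with errors up to $\sigma>0$ and subgradients with errors up to $\theta>0$. One can guarantee a stationarity residual of at most $\theta$ at all accumulation points. We ask how much this bound must grow if the iterates are required to converge. For convex or weakly convex functions with given modulus and Lipschitz constant, a method of nested balls converges R-linearly, without any growth condition, to a point with residual at most $\sqrt n\,\theta$ plus a prescribed tolerance. The factor $\sqrt n$ is exact: if Lipschitz constants up to $2n\theta$ are allowed, no method with a smaller residual has any uniform rate of convergence, even on convex piecewise-linear functions. On the class of all lower-$\mathcal C^1$ functions with $n\ge2$, convergence without a rate costs exactly a factor $2$ when $\theta$ is known. When $\theta$ is unknown, every method for this class whose guarantee vanishes with $\theta$ has runs that are dense in the feasible set.

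**Keywords** Nonsmooth optimization · Inexact information · Convergence of iterates · Bundle method · Lower bounds

**Mathematics Subject Classification** 90C26 · 90C25 · 49J52 · 65K10

## 1 Introduction

Let $D\subset\mathbb R^n$ be convex and compact with nonempty interior, let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz, and consider
$$\min\{f(x):x\in D\}.\tag{1}$$
The objective is known only through a procedure that returns a value with error at most $\sigma$ and a subgradient with error at most $\theta$. The errors need not decrease during the computation.

For this setting, Hare, Sagastizábal and Solodov [11] analyze a redistributed proximal bundle method that knows neither bound. Under assumptions that include boundedness of its convexification parameters, every accumulation point $\bar x$ of its centers satisfies
$$0\in\partial f(\bar x)+N_D(\bar x)+B_\theta(0).\tag{2}$$
The radius in (2) is exactly $\theta$, whatever the value of $\sigma$. With finitely many serious steps the whole sequence converges. With infinitely many, only accumulation points are discussed. Could a better method deliver (2) together with convergence of the whole sequence, perhaps at a guaranteed rate? Two examples show the difficulty.

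**Example 1** (*Drift*) Take $f(x)=x^2/2$ on $[-1,1]$ and $\theta<1$. Let the procedure return $x-\theta$ and $x+\theta$ in alternating long blocks. A gradient method with small nonsummable steps then travels back and forth between neighborhoods of $\theta$ and $-\theta$.

**Example 2** (*Freezing*) One can force convergence by stopping, or by using summable steps. But for $f(x)=L|x-z|$ with $z\in D$ and $L>\theta$, condition (2) fails at every $\bar x\ne z$, however close to $z$. A method must keep following the kinks of $f$ while refusing to follow the errors.

We show that the radius must grow, and we determine by how much. Call a convergent method *certified* if it also produces valid bounds, tending to zero, on the distance from its iterates to their limit. Any method with a uniform rate, however slow, is certified. Table 1 gives the infimum of the radii that can be guaranteed in (2).

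**Table 1** Best radius for deterministic methods, for $n\ge2$ and known $\sigma,\theta>0$

| Class of objectives | Accumulation points | Convergent | Certified |
|---|---|---|---|
| $\eta$-weakly convex and $L$-Lipschitz, for given $\eta\ge0$, $L\ge2n\theta$ | $\theta$ | between $1.06\,\theta$ and $\min\{2,\sqrt n\}\,\theta$ | $\sqrt n\,\theta$ |
| All lower-$\mathcal C^1$ (or all lower-$\mathcal C^2$) functions | $\theta$ | $2\theta$ | $+\infty$ |

The main result is the threshold $\sqrt n\,\theta$. Above it, R-linear convergence is possible uniformly on the class. Below it, no uniform rate is possible. The dimension enters although errors and residuals are measured in the same Euclidean norm. We also show that the entry $2\theta$ depends on knowing $\theta$. One entry of the table is only bracketed, and its exact value remains open.

Earlier work on persistent errors mainly describes the neighborhoods that iterates approach. This is the case for subgradient methods in [20, 15], and for nonconvex bundle methods in [17, 11]. For semialgebraic objectives, Bolte, Le, Moulines and Pauwels [3] show that inexact subgradient iterates eventually fluctuate near the critical set, at a distance bounded by a power of $\theta$. For smooth convex problems, Sangsiri and Tao [19] determine the attainable gap in function values up to a constant. Convergence of whole sequences is usually derived from Kurdyka–Łojasiewicz inequalities or error bounds, with errors that are absent or controlled by the progress of the method; see [2] and, for bundle methods, [1, 23]. We are not aware of earlier results on the accuracy that any method must give up to make its iterates converge under persistent errors.

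Several of our tools are borrowed. Restarts on shrinking balls are used in [12, 13] under growth conditions. Here all the balls are retained, and an inequality between their normals takes the place of growth. Lemma 4 is a standard fixed-point construction, in the spirit of [7]. The inner loop of Algorithm 6 is of the classical type of [14, 22, 10]. The lower bounds use resisting oracles [16], arranged in phases as in identification in the limit [9]. The distinction between cluster points, limits and limits with error bounds is familiar in computable analysis [4].

Section 2 describes the information and the guarantees. Sections 3 and 4 state and analyze the algorithms. Section 5 proves the lower bounds, and Sect. 6 assembles Table 1 and discusses its scope.

### 1.1 General notation and assumptions

The Euclidean norm is $|\cdot|$, and $B_r(x)$ is a closed ball. For a closed convex set $C$, we write $P_C$ for the projection and $N_C$ for the normal cone. The Clarke subdifferential $\partial f$ is locally bounded and upper semicontinuous, with convex compact values [5]. Since $N_D$ has closed graph, the *residual*
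$$s_f(x):=\operatorname{dist}\bigl(0,\partial f(x)+N_D(x)\bigr)$$
is lower semicontinuous on $D$. Condition (2) reads $s_f(\bar x)\le\theta$.

We call $f$ *$L$-Lipschitz* if its subgradients at points of $D$ have norm at most $L$. Then $|f(x)-f(y)|\le L|x-y|$ on $D$. Nonconvexity is measured by the inequality
$$f(y)\ge f(x)+\langle p,y-x\rangle-\varepsilon|y-x|\quad\text{for }x,y\in D,\ |x-y|\le\rho,\ p\in\partial f(x).\tag{3}$$
If $f$ is lower-$\mathcal C^1$ and $\varepsilon>0$, this inequality holds for all pairs in some neighborhood of any given point [21, 6]. By compactness, (3) then holds for some $\rho>0$. We call $f$ *$\eta$-weakly convex* if $f+\frac\eta2|\cdot|^2$ is convex. In that case (3) holds for every $\rho$, with $\varepsilon=\eta\rho/2$. The sum of a finite convex function and a $\mathcal C^2$ function is lower-$\mathcal C^2$, and hence lower-$\mathcal C^1$.

## 2 Information and guarantees

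### 2.1 Available information

At its $j$-th call, the procedure receives a trial point $x^j\in D$ and returns a pair $(f^j,g^j)$. A *method* is any deterministic rule that computes, from the first $j$ answers, an iterate $\hat x^j\in D$ and the next trial point. A method that stops is regarded as repeating its last iterate. A *run* is an infinite sequence of calls, answers and iterates. It is *$(\sigma,\theta)$-admissible for $f$* if
$$|f^j-f(x^j)|\le\sigma,\qquad g^j\in\partial f(x^j)+B_\theta(0)\qquad\text{for all }j.\tag{4}$$
This is the error model of [11]. We write $p^j$ for an element of $\partial f(x^j)$ with $|p^j-g^j|\le\theta$.

**Definition 3** Fix error levels $(\sigma,\theta)$ and a class of functions. The following properties of a method refer to every $f$ in the class and every run admissible for $f$.

(i) The method has *radius* $R$ if $s_f(\bar x)\le R$ at all accumulation points $\bar x$ of $\{\hat x^j\}$.

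(ii) It is *convergent* if $\{\hat x^j\}$ has a limit $\bar x$.

(iii) It is *certified* if it is convergent and also computes, from the first $j$ answers, a number $\delta^j\in[0,+\infty]$ such that $|\hat x^j-\bar x|\le\delta^j$ and $\delta^j\to0$.

A uniform rate of convergence is the case in which $\{\delta^j\}$ is fixed in advance.

### 2.2 A basic relation for a bundle

An *$h$-net* of a compact set $C$ is a maximal subset whose points are at mutual distances at least $h$. Every point of $C$ is at distance less than $h$ from it. If $C$ lies in a ball of radius $r$, comparison of volumes shows that the net has at most $(1+2r/h)^n$ points.

**Lemma 4** *Let $\{x^j\}_{j\in J}$ be an $h$-net of a nonempty convex compact set $C$, and let $g^j\in\mathbb R^n$ for $j\in J$. There exist $z\in C$ and weights $\alpha_j\ge0$ with sum $1$ such that*
$$-\sum_{j\in J}\alpha_jg^j\in N_C(z),\qquad |x^j-z|<h\ \text{ whenever }\alpha_j>0.\tag{5}$$

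*Proof* Normalize the functions $\max\{h-|x-x^j|,0\}$ to obtain continuous weights $\alpha_j(x)$ on $C$. By Brouwer's theorem, the map $x\mapsto P_C\bigl(x-\sum_j\alpha_j(x)g^j\bigr)$ has a fixed point $z$. Take $\alpha_j=\alpha_j(z)$. □

## 3 Algorithm statements

Both algorithms generate centers $z^k$. The iterate $\hat x^j$ is the latest available center, or a fixed point of $D$ if there is none yet. Neither algorithm uses function values.

**Algorithm 5** (*Nested balls*)

**Step 0 (initialization)** Choose $r_0>0$ and $\kappa\in(0,1]$. Set $C^0=D$ and $k=0$.

**Step 1 (bundle)** Call the procedure at the points of a $\kappa r_k$-net of $C^k$.

**Step 2 (center)** Find $z^k$ satisfying (5) for this bundle, with $C=C^k$ and $h=\kappa r_k$.

**Step 3 (localization)** Set $C^{k+1}=C^k\cap B_{r_k}(z^k)$ and $r_{k+1}=r_k/2$. Increase $k$ by 1 and go to Step 1. □

The second algorithm never confines its future centers to a small set. It needs an upper bound on $\theta$.

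**Algorithm 6** (*Bundle method with a slope test*)

**Step 0 (initialization)** Choose $\tau'>\tau>\theta$ and $z^1\in D$. Set $k=1$.

**Step 1 (new bundle)** Set $h_k=1/k$. Call the procedure at $z^k$, and let the bundle $\{g^j\}_{j\in J}$ consist of this answer alone.

**Step 2 (trial point)** Find $d$ minimizing $M(d):=\max_{j\in J}\langle g^j,d\rangle$ subject to $|d|\le h_k$ and $z^k+d\in D$. If $M(d)\ge-\tau'h_k$, call iteration $k$ *idle*, set $z^{k+1}=z^k$, and go to Step 4.

**Step 3 (slope test)** Obtain an approximate subgradient $g$ at $z^k+d$. If $\langle g,d\rangle\le-\tau h_k$, call iteration $k$ *serious*, set $z^{k+1}=z^k+d$, and go to Step 4. Otherwise make a *null step*: add $g$ to the bundle and return to Step 2.

**Step 4 (loop)** Increase $k$ by 1 and go to Step 1. □

## 4 Convergence properties

### 4.1 General asymptotic relations

We first record that the radius $\theta$ is always available when convergence is not required.

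**Proposition 7** *For $k=1,2,\dots$, call the procedure on a $(1/k)$-net of $D$ and let $z^k$ satisfy (5) with $C=D$, $h=1/k$. For all $\sigma,\theta\ge0$, this method has radius $\theta$ on the locally Lipschitz functions.*

*Proof* With the weights of stage $k$, put $\bar p^k=\sum_j\alpha_jp^j$ and $\nu^k=-\sum_j\alpha_jg^j\in N_D(z^k)$. Both sequences are bounded, and $|\bar p^k+\nu^k|\le\theta$. Suppose $z^k\to\bar x$ along a subsequence. Upper semicontinuity of $\partial f$ and convexity of $\partial f(\bar x)$ give $\operatorname{dist}(\bar p^k,\partial f(\bar x))\to0$ along it. Passing to the limit along a further subsequence gives (2). □

Algorithm 5 adds infinitely many artificial constraints, each of which may cut off all solutions of (1). The next lemma bounds their combined effect on the residual.

**Lemma 8** *Let $f$ satisfy (3), let $0<r_k\le\rho$ with $r_k\to0$, and let*
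$$C^0=D,\qquad z^k\in C^k,\qquad C^{k+1}=C^k\cap B_{r_k}(z^k).$$
*Suppose that, for some $\tau\ge0$ and all $k$,*
$$f(z^k)\le f(y)+\tau r_k\qquad\text{whenever }y\in C^k,\ |y-z^k|=r_k.\tag{6}$$
*Then there is $\bar x\in D$ such that $|z^k-\bar x|\le r_k$ for all $k$, and*
$$s_f(\bar x)\le\sqrt n\,(\tau+\varepsilon).$$

*Proof* An open ball centered in a convex body meets the interior of that body. Hence every $C^k$ has nonempty interior. These compact sets are nested and their diameters tend to zero, so their intersection is one point $\bar x$. It lies in every $B_{r_k}(z^k)$.

Fix $m$ and let $x$ minimize $f$ on $C^m$. Put
$$I=\{k<m:|x-z^k|=r_k\},\qquad u^k=(z^k-x)/r_k\quad(k\in I).$$
We have $0\in\partial f(x)+N_{C^m}(x)$ [5]. The interiors of the sets defining $C^m$ have a common point, so $N_{C^m}(x)$ is the sum of their normal cones [18, Cor. 23.8.1]. Thus
$$w:=p+\nu=\sum_{k\in I}\lambda_ku^k$$
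for some $p\in\partial f(x)$, $\nu\in N_D(x)$ and $\lambda_k\ge0$. By Carathéodory's theorem for cones, we may assume that at most $n$ of the $\lambda_k$ are nonzero.

For $k\in I$ we have $z^k\in D$ and $x\in C^k$. Therefore (3) and (6) give
$$\langle w,u^k\rangle\le\langle p,u^k\rangle\le\frac{f(z^k)-f(x)}{r_k}+\varepsilon\le\tau+\varepsilon.\tag{7}$$

Next, the unit vectors $u^k$ make acute angles with one another. Indeed, if $k<l$ belong to $I$, then $z^l\in C^l\subset B_{r_k}(z^k)$, so
$$r_k^2\ge|z^k-z^l|^2=r_k^2+r_l^2-2r_kr_l\langle u^k,u^l\rangle .$$
This forces $\langle u^k,u^l\rangle>0$. Consequently,
$$|w|^2\ge\sum_{k\in I}\lambda_k^2\ge\frac1n\Bigl(\sum_{k\in I}\lambda_k\Bigr)^2.$$
Combining this with (7),
$$|w|^2=\sum_{k\in I}\lambda_k\langle w,u^k\rangle\le(\tau+\varepsilon)\sum_{k\in I}\lambda_k\le\sqrt n\,(\tau+\varepsilon)\,|w|.$$
Hence $s_f(x)\le\sqrt n(\tau+\varepsilon)$. As $m\to\infty$ these minimizers tend to $\bar x$, and $s_f$ is lower semicontinuous. □

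### 4.2 Linear convergence

**Theorem 9** (Nested balls) *Let $f$ be $L$-Lipschitz and satisfy (3) with $\rho\ge2r_0$. In every $(\sigma,\theta)$-admissible run of Algorithm 5, the centers converge to a point $\bar x$ with*
$$|z^k-\bar x|\le2^{-k}r_0,\qquad s_f(\bar x)\le\sqrt n\,(\theta+2\kappa L+3\varepsilon).$$
*Each stage $k\ge1$ uses at most $(1+4/\kappa)^n$ calls. Thus the convergence is R-linear in the number of calls, with constants depending only on $D$, $r_0$ and $\kappa$. If $f$ is $\eta$-weakly convex, one can take $\varepsilon=\eta r_0$.*

*Proof* Let $y\in C^k$ with $|y-z^k|=r_k$, and let $j$ have positive weight in (5). Then $|x^j-z^k|<\kappa r_k$ and $|y-x^j|\le2r_k\le\rho$. By (3) and (4),
$$\begin{aligned}
f(y)&\ge f(x^j)+\langle p^j,y-x^j\rangle-2\varepsilon r_k\\
&\ge f(z^k)+\langle p^j,y-z^k\rangle-(2\kappa L+2\varepsilon)r_k\\
&\ge f(z^k)+\langle g^j,y-z^k\rangle-(\theta+2\kappa L+2\varepsilon)r_k .
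\end{aligned}$$
Average these inequalities with the weights $\alpha_j$. By (5), the averaged inner product is nonnegative. So (6) holds with $\tau=\theta+2\kappa L+2\varepsilon$, and Lemma 8 applies. For $k\ge1$, the set $C^k$ lies in a ball of radius $2r_k$, which bounds the size of the net. □

The nets are exponentially large in $n$. For convex objectives, ordinary subgradient steps can replace them, at the price of a factor close to $\sqrt2$.

**Theorem 10** (Nested balls with subgradient steps) *Let $f$ be convex and $L$-Lipschitz. Choose $\Lambda>0$ with $\Lambda\ge L+\theta$, a ratio $q\in(0,1)$, an integer $T\ge1$ and $z^{-1}\in D$. Put $r_k=q^{k+1}\operatorname{diam}D$ for $k\ge-1$, and define $C^k$ as in Lemma 8, where*
$$z^k=\frac1T\sum_{i=1}^Ty^i,\qquad y^1=z^{k-1},\qquad y^{i+1}=P_{C^k}\Bigl(y^i-\frac{r_{k-1}}{\Lambda\sqrt T}\,g^i\Bigr),$$
*and $g^i$ is the answer at $y^i$. In every $(\sigma,\theta)$-admissible run there is $\bar x$ with*
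$$|z^k-\bar x|\le r_k,\qquad s_f(\bar x)\le q^{-1}\bigl(\sqrt{2n}\,\theta+\Lambda\sqrt{n/T}\bigr).$$

*Proof* We have $z^{k-1}\in C^k\subset B_{r_{k-1}}(z^{k-1})$. Let $y\in C^k$ with $|y-z^k|=r_k$, and write $t$ for the stepsize. Summing the inequalities
$$|y^{i+1}-y|^2\le|y^i-y|^2-2t\langle g^i,y^i-y\rangle+t^2\Lambda^2$$
gives $\frac1T\sum_i\langle g^i,y^i-y\rangle\le\Lambda r_{k-1}/\sqrt T$. By convexity and (4),
$$f(z^k)-f(y)\le\frac{\Lambda r_{k-1}}{\sqrt T}+\theta\Bigl(\frac1T\sum_i|y^i-y|^2\Bigr)^{1/2}.$$
The mean $z^k$ minimizes the sum of squared distances to the $y^i$. Comparing with $z^{k-1}$,
$$\frac1T\sum_i|y^i-y|^2=r_k^2+\frac1T\sum_i|y^i-z^k|^2\le r_k^2+r_{k-1}^2\le2r_{k-1}^2.$$
So (6) holds with $\tau=q^{-1}(\sqrt2\,\theta+\Lambda/\sqrt T)$. Apply Lemma 8 with $\varepsilon=0$. □

### 4.3 Convergence with a radius independent of the dimension

**Theorem 11** (Finite length) *Let $f$ be lower-$\mathcal C^1$. In every $(\sigma,\theta)$-admissible run of Algorithm 6, each iteration makes finitely many null steps, $\sum_k|z^{k+1}-z^k|<\infty$, and the limit $\bar x$ satisfies $s_f(\bar x)\le\theta+\tau'$.*

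*Proof* At a null step, $\langle g-g^j,d\rangle>(\tau'-\tau)h_k$ for all $j\in J$. Hence the elements of a bundle are at mutual distances greater than $\tau'-\tau$. They lie in a bounded set, so there are finitely many.

Take $\varepsilon=(\tau-\theta)/2$ and a corresponding $\rho$ in (3). Consider a serious iteration with $h_k\le\rho$, and let $p\in\partial f(z^{k+1})$ satisfy $|p-g|\le\theta$. Then
$$f(z^k)\ge f(z^{k+1})-\langle p,d\rangle-\varepsilon h_k\ge f(z^{k+1})+\varepsilon h_k.$$
Since $f$ is bounded on $D$, the sum of $h_k$ over serious iterations is finite. This proves finite length. As $\sum_kh_k=\infty$, infinitely many iterations are idle.

Fix $y\in D\setminus\{\bar x\}$, and for large $k$ put $u^k=(y-z^k)/|y-z^k|$. The vector $h_ku^k$ is eventually feasible in Step 2. At an idle iteration, some bundle element therefore satisfies $\langle g^j,u^k\rangle\ge-\tau'$. For this element, $\langle p^j,u^k\rangle\ge-\tau'-\theta$ and $|x^j-z^k|\le h_k$. In the limit,
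$$\max_{p\in\partial f(\bar x)}\langle p,y-\bar x\rangle+(\theta+\tau')|y-\bar x|\ge0 .$$
So $\bar x$ minimizes the convex function of $y$ on the left over $D$. Its optimality condition is $0\in\partial f(\bar x)+B_{\theta+\tau'}(0)+N_D(\bar x)$. □

## 5 Lower bounds

Throughout this section $\sigma,\theta>0$.

### 5.1 Convex piecewise-linear objectives

After a translation, $B_{R_0}(0)\subset\operatorname{int}D$ for some $R_0>0$. Put $K=2\sqrt n\,\theta$, and fix $\ell>0$ with $2n\ell\le\min\{R_0/2,\sigma/K\}$. Let $\mathcal P$ be the class of functions
$$f(x)=\sum_{i=1}^n\phi_i(x_i),$$
where each $\phi_i$ is convex and piecewise linear, vanishes at $0$, and has slope $-K$ on $(-\infty,0)$ and slope $K$ on $(\ell,\infty)$. These functions are $2n\theta$-Lipschitz, and
$$0\le K\|x\|_1-f(x)\le2Kn\ell\le\sigma.$$
In this subsection the procedure always returns the value $K\|x\|_1$, which is admissible for every $f\in\mathcal P$.

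If $x$ is on the boundary of $D$, $p\in\partial f(x)$ and $\nu\in N_D(x)$, then
$$\langle p+\nu,x\rangle\ge f(x)-f(0)\ge K|x|-KR_0/2\ge K|x|/2.$$
Thus, for $f\in\mathcal P$,
$$s_f(x)\ge\sqrt n\,\theta\ \text{ on }D\setminus\operatorname{int}D,\qquad s_f(x)^2=\sum_i\operatorname{dist}\bigl(0,\partial\phi_i(x_i)\bigr)^2\ \text{ on }\operatorname{int}D.\tag{8}$$

For $0<l\le\ell$ and $|\omega|\le K$, define
$$\gamma_{l,\omega}(t)=\begin{cases}-K,&t\le0,\\ \omega,&0<t<l,\\ K,&t\ge l,\end{cases}\qquad\qquad\gamma:=\gamma_{\ell,K}.$$
Each $\gamma_{l,\omega}$ selects a subgradient of its primitive at every point, and agrees with $\gamma$ outside $(0,l)$.

**Theorem 12** (The factor $\sqrt n$ is necessary) *Let a method have radius $R$ on $\mathcal P$ at levels $(\sigma,\theta)$. Then $R\ge\theta$. If the method is certified on $\mathcal P$, then $R\ge\sqrt n\,\theta$.*

*Proof* For the first claim, always answer $(\gamma_{\ell,0}(x_1),\gamma(x_2),\dots,\gamma(x_n))$. This run is admissible for the two functions with $\phi_1'=\pm\theta$ on $(0,\ell)$ and $\phi_i=K|\cdot|$ for $i\ge2$. An accumulation point satisfies $\bar x_1>0$ or $\bar x_1<\ell$. By (8), its residual is at least $\theta$ for one of them.

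For the second claim, we answer in phases $i=1,\dots,n+1$. At the start of phase $i\le n$, choose $\ell_i\in(0,\ell]$ such that no earlier trial point has its $i$-th coordinate in $(0,\ell_i)$. During phase $i$, the answer at $x$ has components
$$g_m=\begin{cases}\gamma_{\ell_m,\omega_m}(x_m),&m<i,\\ \gamma_{\ell_i,0}(x_i),&m=i,\\ \gamma(x_m),&m>i.\end{cases}\tag{9}$$
Phase $i\le n$ ends after its first call $j$ with $\delta^j<\ell_i/2$. At that moment we set
$$\omega_i=\theta\ \text{ if }\hat x^j_i\ge\ell_i/2,\qquad\omega_i=-\theta\ \text{ otherwise.}$$
Phase $n+1$ lasts forever.

Rule (9) gives exact subgradients of a function $F_i\in\mathcal P$. Compare an answer from an earlier phase $i'<i$ with what (9) gives at the same point. The components $m<i'$ and $m>i$ agree by definition. The components $i'<m\le i$ agree by the choice of $\ell_m$. Only component $i'$ can differ, and by at most $\theta$. Hence all answers up to and including phase $i$ are admissible for $F_i$.

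If some phase $i\le n$ never ended, the run would be admissible for $F_i$. Then $\delta^j\to0$, a contradiction. So phase $n+1$ is reached, and the complete run is admissible for $f=F_{n+1}$.

All the bounds $\delta^j$ are therefore valid for the limit $\bar x$ of this run. If $\omega_i=\theta$, then $\bar x_i>0$ and $\partial\phi_i(\bar x_i)\subset[\theta,K]$. If $\omega_i=-\theta$, then $\bar x_i<\ell_i$ and $\partial\phi_i(\bar x_i)\subset[-K,-\theta]$. By (8), $s_f(\bar x)\ge\sqrt n\,\theta$. □

Each answer in this proof is wrong in at most one coordinate, but the limit inherits an error in all $n$. The same class shows that convergence alone already excludes the radius $\theta$.

**Theorem 13** *If $n\ge2$, no method with radius $1.06\,\theta$ on $\mathcal P$ at levels $(\sigma,\theta)$ is convergent on $\mathcal P$.*

*Proof* By scaling, take $\theta=1$. The procedure has two modes, $e=1$ and $e=-1$, and answers
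$$\bigl(\gamma_{\ell,\,0.2e}(x_1),\ \gamma_{\ell,\,0.1}(x_2),\ \gamma(x_3),\dots,\gamma(x_n)\bigr).$$
All functions below have $\phi_i=K|\cdot|$ for $i\ge3$. Let $F\in\mathcal P$ have $\phi_1'=0$ and $\phi_2'=1.07$ on $(0,\ell)$. Since $0.2^2+0.97^2<1$, the run is admissible for $F$ however the modes are switched. By (8), every accumulation point $\bar x$ lies in $\operatorname{int}D$ and has $\bar x_2=0$.

Suppose the mode equals $e$ from some call on. Choose $h\in(0,\ell)$ such that no trial point before that call has its second coordinate in $(0,h)$. Define $f\in\mathcal P$ by
$$\phi_1'=0.8e\ \text{ on }(0,\ell),\qquad\phi_2'=-0.7\ \text{ on }(0,h),\qquad\phi_2'=0.1\ \text{ on }(h,\ell).$$
For this $f$, the earlier answers are wrong only in the first component, by at most $1$. The later answers are wrong by at most $0.6$ in the first component and $0.8$ in the second. So the run is admissible for $f$.

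Unless $\bar x_1$ minimizes $\phi_1$, (8) gives $s_f(\bar x)\ge\sqrt{0.8^2+0.7^2}>1.06$. Thus $\hat x^j_1$ tends to the target $0$ if $e=1$, and to the target $\ell$ if $e=-1$.

Now switch the mode whenever $\hat x_1^j$ is within $\ell/3$ of the current target. By what was just proved, there are infinitely many switches. The resulting run is admissible for $F$ and does not converge. □

### 5.2 Nonconvex objectives

Let $n\ge2$. For constants $0<a<b<c$, define
$$U=\bigl\{(x,g)\in D\times\mathbb R^n:\ |g|<c,\ \ \langle g,x-y\rangle>a|x-y|\text{ for some }y\in D\bigr\}.$$
This set is open relative to $D\times\mathbb R^n$. Since $\langle\nu,x-y\rangle\ge0$ for $\nu\in N_D(x)$ and $y\in D$,
$$\operatorname{dist}\bigl(0,\lambda g+N_D(x)\bigr)>\lambda a\qquad\text{for }(x,g)\in U,\ \lambda>0.\tag{10}$$
Also, $(x,g)\in U$ whenever $x\in\operatorname{int}D$ and $|g|=b$. The next lemma shows that, after finitely many answers in $U$, the only stationary point can still be any untried interior point.

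**Lemma 14** *Let $(x^i,g^i)$ be finitely many elements of $U$ with distinct $x^i$, and let $z\in\operatorname{int}D$ differ from all $x^i$. There is $\psi\in\mathcal C^\infty$, vanishing near $z$ and with $\sup|\psi|$ as small as desired, such that $F=b|\cdot-z|+\psi$ satisfies*
$$\nabla F(x^i)=g^i\ \text{ for all }i,\qquad(x,\nabla F(x))\in U\ \text{ for all }x\in D\setminus\{z\}.$$

*Proof* For $x\in D$, the section $U_x=\{g:(x,g)\in U\}$ is a union of open convex sets indexed by $y\in D\setminus\{x\}$. The set with index $y$ contains $b(x-y)/|x-y|$. These vectors form a connected set, because $D\setminus\{x\}$ is connected when $n\ge2$. So $U_x$ is open and connected.

Let $F_0=b|\cdot-z|$. Taking $y=z$ shows that $(x,\nabla F_0(x))\in U$ for $x\in D\setminus\{z\}$. Fix $i$, and choose a smooth path $v:\mathbb R\to\mathbb R^n$ with
$$v(t)=0\ \ (t\le0),\qquad v(t)=g^i-\nabla F_0(x^i)\ \ (t\ge1),\qquad\nabla F_0(x^i)+v(t)\in U_{x^i}\ \ (t\in\mathbb R).$$
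For $\beta>0$, set $\psi_i(x^i)=0$ and, for $x\ne x^i$,
$$\psi_i(x)=\bigl\langle v(t(x)),x-x^i\bigr\rangle,\qquad t(x)=\beta\log\frac{\beta}{|x-x^i|}.$$
This function vanishes outside $B_\beta(x^i)$. It is affine near $x^i$, with gradient $g^i-\nabla F_0(x^i)$, and so it is smooth everywhere. Since $|\nabla t(x)|=\beta/|x-x^i|$,
$$|\psi_i|\le\beta\max|v|,\qquad|\nabla\psi_i(x)-v(t(x))|\le\beta\max|v'|.$$
For $x\in D\cap B_\beta(x^i)$, the pair $(x,\nabla F_0(x)+\nabla\psi_i(x))$ is thus within $O(\beta)$ of the compact set $\{x^i\}\times(\nabla F_0(x^i)+v(\mathbb R))\subset U$. It belongs to $U$ when $\beta$ is small. Take $\beta$ so small that, in addition, the balls are disjoint and miss $z$, and put $\psi=\sum_i\psi_i$. □

**Theorem 15** (Dense runs) *Let $n\ge2$ and $0<a<\theta$. Suppose that one of the following holds.*

*(i) The method has radius $2a$ on the $\mathcal C^\infty$ functions at levels $(\sigma,\theta)$.*

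*(ii) The method has radius $a$ on the lower-$\mathcal C^2$ functions at levels $(\sigma,0)$, and $\theta\operatorname{diam}D\le\sigma$.*

*Then the method has a run, $(0,\theta)$-admissible for $f\equiv0$, in which every point of $D$ is an accumulation point of the iterates.*

*Proof* Define $U$ with $c=\theta$ and any $b\in(a,\theta)$. Let $V_1,V_2,\dots$ be open balls in $\operatorname{int}D$ such that each nonempty open subset of $\operatorname{int}D$ contains infinitely many of them. We always return the value $0$, and proceed in phases.

At the start of phase $m$, choose an untried point $z\in V_m$. Let $F$ be given by Lemma 14 for all previous pairs $(x^j,g^j)$. Answer $\nabla F(x)$ at $x\ne z$, and a fixed vector of length $b$ at $z$. All pairs stay in $U$ and repeated points receive the same answer, so the lemma remains applicable. The phase ends after its first call $j$ with $\hat x^j\in V_m$.

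If every phase ends, the run has the stated properties. Suppose that phase $m$ does not end. Then the iterates have an accumulation point $\bar x\notin V_m$, so $\bar x\ne z$. Moreover, every answer of the whole run at a point $x\ne z$ equals $\nabla F(x)$.

In case (ii), note that $F(z)=0$ and $F$ is $\theta$-Lipschitz, so $|F|\le\sigma$ on $D$. Also $\partial F(z)=B_b(0)$. The run is therefore $(\sigma,0)$-admissible for the lower-$\mathcal C^2$ function $F$. But $s_F(\bar x)>a$ by (10), a contradiction.

In case (i), put $\bar g=\nabla F(\bar x)$ and $\beta=(\theta-|\bar g|)/2>0$. Choose an open ball $B$ around $\bar x$ that misses $z$ and on which $|\nabla F-\bar g|\le\beta$. Let $\chi:\mathbb R^n\to[0,1]$ be smooth, with compact support in $B$ and $\chi(\bar x)=1$. For $t>0$, define
$$f(x)=2t\,\chi(x)\arctan\frac{\langle\bar g,x-\bar x\rangle}{t}.$$
Then $|f|\le\pi t$, and $\nabla f(x)=\mu(x)\bar g+\xi(x)$ with $\mu(x)\in[0,2]$ and $|\xi(x)|\le\pi t\max|\nabla\chi|$. Take $t$ so small that $|f|\le\sigma$ and $|\xi|\le\beta$. On $B$,
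$$|\nabla f-\nabla F|\le|\mu-1|\,|\bar g|+2\beta\le\theta.$$
Outside $B$, we have $\nabla f=0$ and the answers have norm less than $\theta$. So the run is $(\sigma,\theta)$-admissible for $f$. But $\nabla f(\bar x)=2\bar g$, and (10) gives $s_f(\bar x)>2a$, again a contradiction. □

*Remark 1* (Strong convexity of the instance does not help) Apply the theorem with some $\theta'\in(a,\theta)$ in place of $\theta$. The dense run is then also $(\sigma,\theta)$-admissible for $\mu|x|^2$, for all small $\mu>0$.

**Proposition 16** *If $n\ge2$, no certified method has a finite radius on the lower-$\mathcal C^2$ functions, even at levels $(\sigma,0)$.*

*Proof* Suppose the radius is $R$, and take $R<a<b<c$. Choose $z$ and $\delta>0$ with $B_{3\delta}(z)\subset\operatorname{int}D$ and $4b\delta\le\sigma$. Give exact answers for $F_0=b|\cdot-z|$, using a fixed subgradient of length $b$ at $z$. By (10), the limit must be $z$. Hence, after some call $j$, we have $|\hat x^j-z|\le\delta^j\le\delta$.

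Choose an untried $z'$ with $|z'-z|=3\delta$. Apply Lemma 14 to the first $j$ answers and the point $z'$, with $\sup|\psi|\le b\delta$. The resulting $F$ satisfies $|F-F_0|\le\sigma$. Continue with exact answers for $F$. This run is $(\sigma,0)$-admissible for $F$, so its limit must be $z'$. However, $|\hat x^j-z'|\ge2\delta>\delta^j$. □

## 6 Putting the results in perspective

### 6.1 The optimal radii

Both rows of Table 1 contain $\mathcal P$, so the first column follows from Proposition 7 and Theorem 12. The entry $\sqrt n\,\theta$ follows from Theorem 9, with $\kappa$ and $r_0$ small, and from Theorem 12. The entry $2\theta$ follows from Theorem 11, with $\tau'$ close to $\theta$, and from Theorem 15(i). The infinite entry is Proposition 16. The bracket follows from Theorems 9, 11 and 13.

Theorem 15 uses functions of arbitrarily large curvature, and so it does not close that bracket. We do not know the best radius of a convergent method for convex objectives when $n\ge2$.

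### 6.2 Relation with the redistributed bundle method

The lower bounds do not contradict [11], where boundedness of the convexification parameters is an assumption on the run. They show what must happen if that assumption is removed while (2) is retained.

Suppose $n\ge2$ and $\sigma>0$. Let a single method, independent of $\theta$, have radius $R(\theta)$ on the lower-$\mathcal C^2$ functions at levels $(\sigma,\theta)$, where $R(\theta)\to0$ as $\theta\to0$. It then has radius $0$ at levels $(\sigma,0)$. By Theorem 15(ii), arbitrarily small subgradient errors can make its iterates dense in $D$. Thus, when the error bound is unknown, an unconditional guarantee of the form (2) on this class can only concern accumulation points, even if $\theta$ is multiplied by a large constant.

### 6.3 Scope

The lower bounds hold for every $\sigma>0$, but they need inexact values. If values are known to be exact, one can take $z^k$ in Algorithm 5 to be the best point of the net. Then (6) holds with $\tau=\kappa L$, and $\theta$ disappears from the bound.

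Like (2), our guarantees concern the residual at the limit itself. They do not restrict the weaker goal of finding a point close to some unspecified point of small residual, as one obtains from Ekeland's principle [8].

Finally, the results are worst-case statements about deterministic methods, and they count only calls to the procedure. The exact factor $\sqrt n$ is attained with exponentially many calls per stage. For convex objectives, Theorem 10 approaches $\sqrt{2n}$ with a number of calls per stage that is linear in $n$, for fixed $\Lambda$ and tolerance. We do not know whether $\sqrt n$ can be reached at polynomial cost.

## References

1. Atenas, F., Sagastizábal, C., Silva, P.J.S., Solodov, M.: A unified analysis of descent sequences in weakly convex optimization, including convergence rates for bundle methods. SIAM J. Optim. **33**, 89–115 (2023)
2. Attouch, H., Bolte, J., Svaiter, B.F.: Convergence of descent methods for semi-algebraic and tame problems. Math. Program. **137**, 91–129 (2013)
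3. Bolte, J., Le, T., Moulines, É., Pauwels, E.: Inexact subgradient methods for semialgebraic functions. Math. Program. (2025). doi:10.1007/s10107-025-02245-w
4. Brattka, V., Gherardi, G., Marcone, A.: The Bolzano–Weierstrass theorem is the jump of weak Kőnig's lemma. Ann. Pure Appl. Logic **163**, 623–655 (2012)
5. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
6. Daniilidis, A., Georgiev, P.: Approximate convexity and submonotonicity. J. Math. Anal. Appl. **291**, 292–301 (2004)
7. Eaves, B.C.: Computing Kakutani fixed points. SIAM J. Appl. Math. **21**, 236–244 (1971)
8. Ekeland, I.: On the variational principle. J. Math. Anal. Appl. **47**, 324–353 (1974)
9. Gold, E.M.: Language identification in the limit. Inf. Control **10**, 447–474 (1967)
10. Goldstein, A.A.: Optimization of Lipschitz continuous functions. Math. Program. **13**, 14–22 (1977)
11. Hare, W., Sagastizábal, C., Solodov, M.: A proximal bundle method for nonsmooth nonconvex functions with inexact information. Comput. Optim. Appl. **63**, 1–28 (2016)
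12. Hazan, E., Kale, S.: Beyond the regret minimization barrier: optimal algorithms for stochastic strongly-convex optimization. J. Mach. Learn. Res. **15**, 2489–2512 (2014)
13. Juditsky, A., Nesterov, Yu.: Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. Stoch. Syst. **4**, 44–80 (2014)
14. Lemaréchal, C.: An extension of Davidon methods to non differentiable problems. Math. Program. Study **3**, 95–109 (1975)
15. Nedić, A., Bertsekas, D.P.: The effect of deterministic noise in subgradient methods. Math. Program. **125**, 75–99 (2010)
16. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
17. Noll, D.: Bundle method for non-convex minimization with inexact subgradients and function values. In: Computational and Analytical Mathematics, pp. 555–592. Springer, New York (2013)
18. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
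19. Sangsiri, N., Tao, Y.: Distributed learning with adversarial gradient perturbations. arXiv:2605.03313 (2026)
20. Solodov, M.V., Zavriev, S.K.: Error stability properties of generalized gradient-type algorithms. J. Optim. Theory Appl. **98**, 663–680 (1998)
21. Spingarn, J.E.: Submonotone subdifferentials of Lipschitz functions. Trans. Am. Math. Soc. **264**, 77–89 (1981)
22. Wolfe, P.: A method of conjugate subgradients for minimizing nondifferentiable functions. Math. Program. Study **3**, 145–173 (1975)
23. Xu, J., Li, G., Pong, T.K.: Kurdyka–Łojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods. arXiv:2610.26263 (2026)
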